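# Logarithmic rates for recovering additive noise from convex bodies in dimension at least three

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniform point of a known convex body in $\mathbb R^d$ is observed after independent additive noise of a fixed scale. For polytopes and smooth positively curved bodies, a small noise can be estimated at a polynomial rate. We show that for $d\ge3$ these bodies are exceptional. For noise densities on a ball, bounded above and below, with interior Sobolev perturbations of order $s$, every convex body allows Wasserstein error $O((\log N)^{-2(s+1)})$ from $N$ observations. This is the exact order of the worst minimax risk in every small Hausdorff neighborhood. A Baire-typical body attains the exponent along a subsequence of sample sizes. For a dense set of bodies, the risk exceeds a fixed negative power of $\log N$ at all large sample sizes.

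The cause is that the Fourier transform of a convex body can vanish to order $c|\xi|^{1/2}$ at a real frequency $\xi$, and the exponent $1/2$ is optimal. In particular, for $d\geq3$ convolution with a typical convex body is not invertible in the sense of Ehrenpreis. In the plane, real zeros have order at most two and every convex body is invertible.

## Contents

1. Introduction
2. Recovering noise from an arbitrary convex body
3. Convex bodies with Fourier zeros of high order
4. Why the plane is different

## 1 Introduction

Schubr [1] showed that the boundary of a known uniform law can reveal a small additive noise at a polynomial rate. The inverse loses $d$ derivatives for a polytope and $(d+1)/2$ for a smooth positively curved body. No convex body has caps of smaller order than those at a vertex, which suggests that the loss is always at most $d$. We prove that for $d\ge3$ a typical convex body has no finite loss at all, and we find the sharp bound that replaces it.

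Logarithmic rates are familiar for supersmooth kernels [7]. Here they occur for a kernel with a jump along a convex surface. Section 2 proves the universal upper bound and reduces the lower bounds to the existence of Fourier zeros of high order. Section 3 constructs these zeros. Section 4 shows that the restriction $d\ge3$ is necessary.

## 2 Recovering noise from an arbitrary convex body

We fix the noise scale and let the body vary. A subharmonic estimate bounds the amplification at frequency $\rho$ by $e^{C\sqrt\rho}$. The zeros from Section 3 give noise perturbations attenuated by $e^{-c\sqrt\rho}$.

### 2.1 Model and rates

Let $\mathcal K^d$ be the space of compact convex sets with nonempty interior, with the Hausdorff metric. It is locally compact. A property is *typical* if it holds on a dense $G_\delta$ subset. We write $\widehat u(\xi)=\int e^{-i\xi\cdot x}u(x)\,dx$.

We observe $N$ independent copies of $X+bZ$. Here $X$ is uniform on a known $K\in\mathcal K^d$, the scale $b>0$ is known, and $Z$ is independent of $X$ with unknown density $f$. The observation density is
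$$T_bf(y)=|K|^{-1}\int\mathbf 1_K(y-bz)f(z)\,dz.$$

We use the noise class of [1, Sections 4–5]. Let $B$ be the unit ball and $B'$ a smaller concentric ball. Fix a density $f_0$ on $B$ with $0<c_-<\operatorname{ess\,inf}f_0\le\operatorname{ess\,sup}f_0<c_+$. For $s\ge0$ and fixed $L>0$, the class $\mathcal F_s$ consists of the densities $f=f_0+u$ such that
$$\operatorname{supp}u\subset B',\qquad \|u\|_{H^s(\mathbb T^d)}\le L,\qquad c_-\le f\le c_+\ \text{ on }B,$$
where $\mathbb T^d=\mathbb R^d/(8\mathbb Z)^d$. Let $W$ be a Wasserstein distance of any fixed order in $[1,2]$, and put
$$\mathcal R_N(K)=\inf_{\widetilde f}\ \sup_{f\in\mathcal F_s}\mathbb E_fW(\widetilde f,f).$$

**Theorem 2.1.** *Let $d\ge3$, and fix $b>0$ and $s\ge0$.*

*(a) For $N\ge2$, $\mathcal R_N(K)\le C(\log N)^{-2(s+1)}$, uniformly on compact subsets of $\mathcal K^d$.*

*(b) For every nonempty open $\mathcal U\subset\mathcal K^d$ there is $c>0$ such that, for all large $N$,*
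$$\sup_{K\in\mathcal U}\mathcal R_N(K)\ge c(\log N)^{-2(s+1)}.$$

*(c) A typical $K$ satisfies*
$$\limsup_{N\to\infty}\frac{\log\mathcal R_N(K)}{\log\log N}=-2(s+1).$$

*(d) There are a number $q=q(d)$ and a dense set of bodies $K$ for which $\mathcal R_N(K)\ge c_K(\log N)^{-2q(s+1)}$ for all large $N$.*

*The sets of bodies in (c) and (d) do not depend on $b$ or on the noise class.*

The scale $b$ can be arbitrarily small, but the constants depend on it. We do not determine whether a single body attains the exponent in (c) at all sample sizes.

A compactly supported distribution $T$ is *invertible* if there is $A>0$ such that
$$\sup\{|\widehat T(\xi')|:\xi'\in\mathbb R^d,\ |\xi'-\xi|<A\log(2+|\xi|)\}>(A+|\xi|)^{-A}\quad\text{for all }\xi\in\mathbb R^d.\tag{1}$$
By the theorem of Ehrenpreis and Hörmander [2, 3], as stated in [4, Theorem 2.3], condition (1) is equivalent to surjectivity of convolution with $T$ on $C^\infty(\mathbb R^d)$, and also on $\mathcal D'(\mathbb R^d)$. It is further equivalent to smoothness of every compactly supported $u$ for which $T*u$ is smooth.

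**Theorem 2.2.** *For $d\ge3$, the indicator of a typical convex body is not invertible.*

Thus, for a typical $K$, some smooth function is not the moving average over $K$ of any smooth function. Typical bodies are $C^1$ and strictly convex [10, Theorem 2.7.1], so these two properties do not restore a polynomial rate.

The closest statistical results are [1, Theorems 4.1 and 5.5]. Deconvolution in the presence of Fourier zeros is studied in [8]. Berenstein and Dostal [5] treat the indicator of an ellipsoid as a convolution kernel, and Okada and Yamane [4] give invertibility criteria for radial kernels. Brandolini, Colzani and Travaglini [6, Theorems 9–10] prove polynomial lower bounds for radial averages of $|\widehat{\mathbf 1}_K|^2$ for smooth bodies. Their windows have unit length under positive curvature, and length comparable to the frequency under finite order of contact. We know of no earlier example of a noninvertible convex body.

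In the rest of this section, constants depend only on $b$, the noise class, and a number $R_*$ such that $K\subset R_*B$ and $|K|\ge1/R_*$.

### 2.2 A universal inverse bound

A zero has order at least $k$ if all partial derivatives of order below $k$ vanish there.

**Lemma 2.3.** *For every $u\in L^1(B)$ and real $\xi$,*
$$|\widehat u(\xi)|\le e^{C\sqrt{1+|\xi|}}\,\|T_bu\|_1.\tag{2}$$
*A zero of $\widehat{\mathbf 1}_K$ at a real point $\xi$ has order at most $C\sqrt{1+|\xi|}$.*

*Proof.* Fix a unit vector $\theta$ and $\rho\ge0$, and put $\tau=\sqrt{1+\rho}$. We first find $\zeta_0\in\mathbb C$ with
$$|\zeta_0-\rho|\le\tau,\qquad|\widehat{\mathbf 1}_K(\zeta_0\theta)|\ge e^{-C\tau}.\tag{3}$$
For $\rho<1$ take $\zeta_0=0$. Suppose $\rho\ge1$.

Let $A(t)$ be the volume of the section orthogonal to $\theta$ at height $t$ above a lowest point of $K$. Put $\mathcal L(\zeta)=\int_0^\infty A(t)e^{-\zeta t}dt$. Contracting a section toward that point gives $A(\lambda t)\le\lambda^{d-1}A(t)$ for $\lambda\ge1$. Hence $\mathcal L(x)\le\lambda^d\mathcal L(\lambda x)$ for $x>0$. In particular $\mathcal L(2\rho)\ge c\rho^{-d}$, and the subharmonic function $U=\log|\mathcal L/\mathcal L(2\rho)|$ satisfies
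$$U(2\rho)=0,\qquad U(\zeta)\le d\log^+(2\rho/\operatorname{Re}\zeta)\quad(\operatorname{Re}\zeta>0).$$

On the circle $\zeta=i\rho+2\rho(1-e^{i\alpha})$, this bound is $d\log^+(1/(1-\cos\alpha))$, which is integrable in $\alpha$. The point $2\rho$ lies at half the radius from the center, so its Poisson kernel is between $1/3$ and $3$. If $U\le-S\le0$ on the arc $|\alpha|\le1/(2\sqrt\rho)$, the Poisson inequality gives $0\le C-S/(6\pi\sqrt\rho)$. Thus $U\ge-C\sqrt\rho$ at some point $i\zeta_0$ of this arc. Since $|\zeta_0-\rho|\le\sqrt\rho$ and $|\widehat{\mathbf 1}_K(\zeta_0\theta)|\ge e^{-R_*\tau}|\mathcal L(i\zeta_0)|$, we obtain (3).

We now use the classical division argument of [3]. Put $G(\zeta)=\widehat{\mathbf 1}_K(\zeta\theta)/|K|$. On the disc $|\zeta-\rho|\le2\tau$, the function $2R_*\tau-\log|G|$ is nonnegative and superharmonic. Its boundary mean is at most three times its value at $\zeta_0$, so it is $O(\tau)$. On the same disc,
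$$|G(\zeta)\widehat u(b\zeta\theta)|=|\widehat{T_bu}(\zeta\theta)|\le e^{C\tau}\|T_bu\|_1.$$
The submean inequality for $\log|\widehat u(b\zeta\theta)|$ gives (2) at $\xi=b\rho\theta$.

Finally, if $\rho\theta$ is a zero of order $k$, the Schwarz lemma on the disc of radius $e\tau$ gives $|G(\zeta_0)|\le e^{C\tau-k}$. By (3), $k\le C\tau$. □

*Proof of Theorem 2.1(a).* By (2) and Hahn–Banach, for each $\xi$ there is a function of one observation, bounded by $e^{C\sqrt{1+|\xi|}}$, whose expectation is $\widehat f(\xi)$ for every $f$. Use its sample mean to estimate the torus Fourier coefficients of $f-f_0$ for $|\xi|\le M$. The expected squared $H^{-1}(\mathbb T^d)$ error is at most
$$C\{M^{-2(s+1)}+N^{-1}M^de^{C\sqrt M}\}.$$
For $M=c(\log N)^2$ with small $c$, this is $O(M^{-2(s+1)})$.

In a countable $H^{-1}$-dense subset of $\mathcal F_s$, take the first element whose distance from the reconstruction is within $M^{-s-1}$ of the infimum. This preserves the order of the error. The conclusion follows from $W_2(f,g)\le C\|f-g\|_{H^{-1}(\mathbb T^d)}$, which holds for densities bounded below on $B$ [1, proof of Theorem 5.2]. □

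### 2.3 Lower bounds from frequency windows

**Lemma 2.4.** *There are $c,R_1>0$ with the following property. If $R_1\le R\le\rho$ and*
$$|\widehat{\mathbf 1}_K(\xi)|<e^{-R}\quad\text{for real }|\xi-\rho e_d|\le R,\tag{4}$$
*then $\mathcal R_N(K)\ge c\rho^{-s-1}$ for all $N\le e^{cR}$.*

*Proof.* We use iterated convolution cutoffs, as in [9, Section 1.4]. Put $k=\lfloor c_1R\rfloor$ with small fixed $c_1\le1$. Rescale a fixed even smooth probability density to have support in $B'/(4k)$, and convolve $\mathbf 1_{B'/2}$ with it $k$ times. The result $\varphi$ is even, is supported in $B'$, and equals one on $B'/4$. It satisfies
$$|\partial^\alpha\varphi|\le(Ck)^{|\alpha|}\quad(|\alpha|\le k),\qquad|\widehat\varphi(\xi)|\le(Ck/|\xi|)^k\,|\widehat{\mathbf 1}_{B'/2}(\xi)|.$$
For small $c_1$, the $L^2$ norm of $\widehat\varphi$ outside the ball of radius $bR$ is at most $Ce^{-k}$.

Set $u(z)=\varepsilon\rho^{-s}\varphi(z)\sin(b\rho z_d)$. This function is odd, so it has mass zero. Its $H^j$ norm is $O(\varepsilon\rho^{j-s})$ for integers $0\le j\le\lceil s\rceil$. By interpolation, $f_0+u\in\mathcal F_s$ for small fixed $\varepsilon$. The test function $\rho^{-1}\varphi(z)\sin(b\rho z_d)$ has bounded Lipschitz constant and gives $W_1(f_0+u,f_0)\ge c\rho^{-s-1}$.

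The transform of $T_bu$ is a combination, with bounded coefficients, of the two functions $\widehat{\mathbf 1}_K(\xi)\widehat\varphi(b(\xi\mp\rho e_d))$. Within distance $R$ of $\pm\rho e_d$ use (4) and conjugate symmetry. Elsewhere use the tail bound for $\widehat\varphi$. Since $T_bu$ has bounded support,
$$\|T_bu\|_1\le C\|T_bu\|_2\le Ce^{-c_1R}.$$
For $N\le e^{c_1R/2}$ and large $R$, the two sample laws have total variation distance below $1/2$. The two-point bound proves the claim. □

If $\rho e_d$ is a zero of order at least $k$, Taylor's formula gives
$$|\widehat{\mathbf 1}_K(\rho e_d+\xi)|\le|K|\frac{(R_*|\xi|)^k}{k!}\le|K|e^{-k}\quad\text{for real }|\xi|\le\frac{k}{e^2R_*}.$$
So (4) holds with $R=ck$ when $k$ is large.

*Proof of Theorems 2.1(b)–(d) and 2.2.* We use Theorem 3.1 below. For (b), shrink $\mathcal U$ to a relatively compact set. Apply Theorem 3.1(a) with $\rho=C(\log N)^2$ and large $C$, and then Lemma 2.4.

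For (d), take a body from Theorem 3.1(b). Choose the first $j$ with $\rho_j^{1/q}\ge C\log N$. For large $N$ we have $\rho_j\le C'(\log N)^{2q}$, and Lemma 2.4 applies.

Let $\mathcal G_j$ be the set of bodies satisfying (4) for some $\rho>j$ with $R=\sqrt\rho/\log\rho$. It is open, because $K\mapsto\widehat{\mathbf 1}_K$ is continuous in the supremum norm. It is dense by Theorem 3.1(a). Let $K\in\bigcap_{j\ge3}\mathcal G_j$. Since $R/\log\rho\to\infty$, condition (1) fails for every $A$. This proves Theorem 2.2. For $N=\lfloor e^{cR}\rfloor$ we have $\log\log N=(\frac12+o(1))\log\rho$ and $\mathcal R_N(K)\ge c\rho^{-s-1}$. Together with (a), this proves (c). □

## 3 Convex bodies with Fourier zeros of high order

We start with a body whose oscillatory polynomial moments come from two conical tips. A special cross-section lets the boundary values of a polynomial control it near both tips. Oscillating boundary perturbations then cancel all the moments through a given degree exactly.

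### 3.1 Results

**Theorem 3.1.** *Let $d\ge3$ and let $\mathcal U\subset\mathcal K^d$ be nonempty and open. There are $c,C>0$, and a number $q$ depending only on $d$, with the following properties.*

*(a) For every large $\rho$ there is $K\in\mathcal U$ such that $\widehat{\mathbf 1}_K$ has a zero of order at least $c\sqrt\rho$ at $\rho e_d$.*

*(b) There are $K\in\mathcal U$ and $\rho_j\uparrow\infty$, with $\rho_{j+1}\le C\rho_j^2$, such that $\widehat{\mathbf 1}_K$ has a zero of order at least $c\rho_j^{1/q}$ at every $\rho_je_d$.*

The order in (a) is optimal by Lemma 2.3. The role of the dimension is visible at the outset. A conical tip contributes order $\rho^{-d}$, while convexity permits oscillations of amplitude $\rho^{-2}$ at frequency $\rho$.

The cross-section contains a nonpluripolar set in its boundary. Diederich and Fornæss [11] found a smooth nonpluripolar curve. We need the stronger Hölder continuity property, whose relation to Markov inequalities is discussed in [12], and we give a direct example. We also use the polynomial dependence of polynomial integrals on Minkowski coefficients, as in Pukhlikov and Khovanskii [13].

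Put $n=d-1\ge2$. Write points as $(z,t)\in\mathbb R^n\times\mathbb R$, with $z=(x,y)\in\mathbb R^{n-1}\times\mathbb R$. Constants may depend on the choices in Sections 3.2 and 3.3. They do not depend on the parameters $D,\rho,\beta,\ell$ introduced later, unless a subscript says so.

### 3.2 Reference slices

Affine changes of $t$ and linear changes of $z$ preserve the orders of zeros on $\mathbb Re_d$ and rescale their positions by a fixed factor. We use them freely.

Choose a polytope in $\mathcal U$ on which $t$ has one minimizer and one maximizer, at heights $0$ and $1$. Let $\Pi_t\subset\mathbb R^n$ be its slices, and define
$$Q_t=\sum_{j=0}^Ja_j(t)\Pi_{j/J},\qquad a_j(t)=\binom Jjt^j(1-t)^{J-j}.$$
The support function $h_{Q_t}(\theta)$ is the Bernstein polynomial of the concave function $t\mapsto h_{\Pi_t}(\theta)$. Bernstein polynomials preserve concavity and converge uniformly. For a fixed large $J$, the $Q_t$ are therefore the slices of a body in $\mathcal U$. After dilating $z$, we may assume that all convex bodies with height range $[0,1]$ and slices within distance $10$ of $Q_t$ lie in one compact subset of $\mathcal U$.

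A generic direction exposes a single point $v_j$ of each $\Pi_{j/J}$, and nearby directions expose the same points. After a rotation, these directions include $(\vartheta,1)$ for $\vartheta\in O$, where $O\subset\mathbb R^{n-1}$ is an open ball about zero of radius less than one. Put $v(t)=\sum_ja_j(t)v_j$. Since $\Pi_0$ and $\Pi_1$ are points,
$$Q_t-v(t)=\sum_{j=1}^{J-1}a_j(t)(\Pi_{j/J}-v_j).\tag{5}$$
The support function of this set vanishes at $(\vartheta,1)$ for $\vartheta\in O$.

### 3.3 A norming set on a convex surface

Let $E$ be the Cantor set of the points $x$ below, and define $\phi$ on $E$ by
$$x=\sum_{i\ge1}(2\epsilon_i+4\epsilon_i')8^{-i},\qquad\phi(x)=\sum_{i\ge1}\epsilon_i'8^{-3i},\qquad\epsilon_i,\epsilon_i'\in\{0,1\}.$$
Two points whose digits first differ at place $i$ are at least $8^{-i}$ apart. Hence $|\phi(x)-\phi(x')|\le2|x-x'|^3$ on $E$. Across each bounded gap, interpolate by a rescaled copy of a fixed smooth step that is constant near its endpoints. Extend by constants on the unbounded gaps. Then $0\le\phi\le1$, $\phi\in C^2(\mathbb R)$, and $|\phi^{(k)}|\le C\min\{1,\operatorname{dist}(\cdot,E)^{3-k}\}$ for $k=1,2$.

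For small fixed $\eta\in(0,1)$ put
$$g(\vartheta)=1+\tfrac12|\vartheta|^2+\eta^3\phi(\vartheta_1/\eta),\qquad\Theta=\eta\,(E\times[0,1]^{n-2})\subset O.$$
We take $\eta$ so small that the eigenvalues of $\nabla^2g$ lie in $[1/2,2]$. We also have
$$|\nabla^2g(\vartheta)-\mathrm{Id}|\le C\operatorname{dist}(\vartheta,\Theta).\tag{6}$$

For a function $G(\vartheta)$ write $X[G]=(\nabla G,\ G-\vartheta\cdot\nabla G)$. If $G(\vartheta)$ is a support function evaluated at $(\vartheta,1)$, then $X[G](\vartheta)$ is the boundary point with that normal. Define
$$\Omega=\{(x,y):y\ge-1,\ \ \vartheta\cdot x+y\le g(\vartheta)\text{ for all }\vartheta\in\mathbb R^{n-1}\},\qquad\Sigma=X[g](\Theta).$$
The convex body $\Omega$ contains the origin and lies in the ball of radius four. For $\vartheta\in O$ it contains $X[g](\vartheta)$, so $h_\Omega(\vartheta,1)=g(\vartheta)$.

**Lemma 3.2.** *There are an absolute integer $\mu\geq1$ and constants $C,R_0$ with the following properties.*

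*(a) If $U$ is plurisubharmonic on $\mathbb C^n$, $U\le0$ on $\Sigma$, and $U\le1$ for $|\omega|\le R_0$, then $U(\omega)\le C\operatorname{dist}(\omega,\Sigma)^{1/\mu}$ whenever this distance is at most one.*

*(b) A polynomial $F$ of degree at most $j$ satisfies $|F(\omega)|\le(C(1+|\omega|))^j\max_\Sigma|F|$ on $\mathbb C^n$.*

*Proof.* Let $S$ be a translate of one of the sets
$$E_1=\Big\{\sum2\epsilon_i8^{-i}\Big\},\qquad E_2=\Big\{\sum\epsilon'_i8^{-3i}\Big\},\qquad[0,1].$$
Suppose $x_0\in S$, $R\le1$, and $V\le1$ is subharmonic on $|\zeta-x_0|<R$, with $V\le0$ on the part of $S$ in this disc. We claim that, for an absolute integer $\mu$,
$$V(\zeta)\le C(|\zeta-x_0|/R)^{4/\mu}.\tag{7}$$
Indeed, the concentric disc of radius $R/2$ contains a subset of $S$ similar to $S$, of diameter at least $cR$. Take the Green potential, in the larger disc, of the natural probability measure on this subset. The measure has power growth on discs, so the potential is bounded above by an absolute constant. It is bounded below by a positive absolute constant on the smaller disc. The maximum principle gives $V\le1-c$ there. Iteration proves (7).

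Since $\phi'=0$ on $E$,
$$\Sigma=\{(\vartheta,\ 1-\tfrac12|\vartheta|^2+\eta^3\phi(\vartheta_1/\eta)):\vartheta\in\Theta\}.$$
A polynomial automorphism of $\mathbb C^n$ maps this set onto $\Sigma_0=\{(x,\phi(x_1)):x\in E\times[0,1]^{n-2}\}$. It suffices to prove (a) for $\Sigma_0$.

Fix $(x^0,y^0)\in\Sigma_0$ and $h=8^{-k}$. Every $y\in E_2$ with $|y-y^0|<h^3/2$ has the same first $k$ digits as $y^0$. Its fiber $\{x_1\in E:\phi(x_1)=y\}$ is a translate of $E_1$ that comes within $h$ of $x_1^0$. Apply (7) with $R=1$ in the first variable, and then in each interval variable, subtracting the bound already obtained. This gives $U(\zeta,y)\le Ch^{4/\mu}$ for all these $y$ and all complex $|\zeta-x^0|\le h$. Now apply (7) in the last variable with $R=h^3/2$. We obtain $U\le Ch^{4/\mu}$ within distance $h^4$ of $(x^0,y^0)$. This proves (a).

For (b), normalize $\max_\Sigma|F|=1$ and put $A=\log\max_{|\omega|\le R_0}|F|$. By (a), $\log|F|\le A/2$ on a fixed complex ball. Multiplying the radius of a ball by $\lambda\ge1$ multiplies the maximum of $|F|$ by at most $\lambda^j$. Hence $A\le A/2+Cj$. The same growth bound gives (b) on all of $\mathbb C^n$. □

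### 3.4 Perturbed bodies

Fix an integer $D\ge3$ and a number $0\le\beta\le1/(4\mu)$. Put
$$\delta=D^{-2},\quad w(t)=t(1-t),\quad\kappa=1+w/\delta,\quad\bar r=w+\beta\delta,\quad r=\bar r-\beta\delta\kappa^{-\mu}.$$
On $[0,1]$ we have $w\le r\le2w$ and $|r'|\le2$. Differentiating twice, and using $(w')^2=1-4w$ and $w\le\delta\kappa$, gives
$$-r''\ge2+\beta\delta^{-1}\kappa^{-\mu-2}(1-4w)\ge\max\{2,\ \beta\delta^{-1}\kappa^{-\mu-2}\}.\tag{8}$$

Call a real function $\psi\in C_c^\infty((0,1)\times O)$ *admissible* if
$$|\nabla_\vartheta^k\psi|\le r/4\quad(k=0,1,2),\qquad|\partial_t^2\psi|\le-r''.$$
Regard $\psi(t,\vartheta)$ as a function of the direction $(\vartheta,1)$. Extend it by positive homogeneity of degree one, and by zero elsewhere.

The function $r(t)h_\Omega+\psi(t,\cdot)$ is homogeneous and locally convex away from the origin, so it is a support function. In each fixed direction it is concave in $t$, since $h_\Omega\ge0$ and $g\ge1$. Therefore
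$$h_{Q_t}+r(t)h_\Omega+\psi(t,\cdot),\qquad0\le t\le1,$$
are the support functions of the slices of a convex body $K_\psi$. This body lies in the compact subset of $\mathcal U$ chosen above.

Let $\mathcal P_D$ be the complex polynomials in $(z,t)$ of degree at most $D$. For $p\in\mathcal P_D$ define
$$\Phi_\psi(p)=\int_{K_\psi}p(z-v(t),t)\,e^{-i\rho t}\,dz\,dt.$$
Every polynomial of degree at most $D/J$ has the form $p(z-v(t),t)$ with $p\in\mathcal P_D$. Hence
$$\Phi_\psi=0\ \text{ on }\mathcal P_D\quad\Longrightarrow\quad\widehat{\mathbf 1}_{K_\psi}\text{ has a zero of order at least }D/J\text{ at }\rho e_d.\tag{9}$$

Put $g_{t,\lambda}=r(t)g+\lambda\psi(t,\cdot)$ for $0\le\lambda\le1$. Translate a slice of $K_{\lambda\psi}$ by $-v(t)$. The only part of its boundary that moves with $\lambda$ is the graph $y=\min_\vartheta\{g_{t,\lambda}(\vartheta)-\vartheta\cdot x\}$. Its vertical velocity at $x=\nabla g_{t,\lambda}(\vartheta)$ is $\psi(t,\vartheta)$. Changing variables gives $\Phi_\psi=\Phi_0+\Delta_\psi$, where
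$$\Delta_\psi(p)=\int_0^1\!\!\int_0^1\!\!\int_Oe^{-i\rho t}\,\psi\;p(X[g_{t,\lambda}],t)\,\det\nabla^2g_{t,\lambda}\;d\vartheta\,dt\,d\lambda.\tag{10}$$

### 3.5 Polynomial bounds near the tips

Put $m=(n+2)\mu+2$ and $I=\{t:w(t)\ge\delta\}=[t_-,1-t_-]$. Then $t_-\le2\delta$ and $|I|\ge1/2$. For $p\in\mathcal P_D$ write
$$P(\omega,t)=p(\bar r(t)\omega,t),\qquad\|p\|=\max_{(\omega,t)\in\Sigma\times I}\kappa(t)^{-m}|P(\omega,t)|.$$

**Lemma 3.3.** *For all complex $(z,t)$,*
$$|p(z,t)|\le C\exp\big(CD\sqrt{|z|+|w(t)|}\big)\|p\|.\tag{11}$$
*In particular $\|\cdot\|$ is a norm. If $(\omega_*,t_*)\in\Sigma\times I$ and $\kappa_*=\kappa(t_*)$, then*
$$|P(\omega,t)|\le C\kappa_*^m\|p\|\quad\text{for complex }|\omega-\omega_*|\le\kappa_*^{-\mu},\ |t-t_*|\le2\delta.\tag{12}$$

*Proof.* Assume $\|p\|\le1$. We first show that
$$|P(\omega,t)|\le C\kappa_*^m\exp\big(CD\sqrt{|t-t_*|}\big)\qquad(\omega\in\Sigma,\ t\in\mathbb C).\tag{13}$$
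Substitute $t=t_-+|I|\sin^2\zeta$, and let the real number $\zeta_*$ correspond to $t_*$. Then $P$ becomes a trigonometric polynomial of exponential type at most $4D$. For real $\zeta$,
$$\kappa=2+D^2|I|^2\sin^2\zeta\cos^2\zeta,$$
so $\sqrt\kappa$ is $D$-Lipschitz in $\zeta$. Thus $\kappa\le2\kappa_*|D(\zeta-\zeta_*)\pm i|^2$. Apply Phragmén–Lindelöf to $P/(D(\zeta-\zeta_*)\pm i)^{2m}$ in the upper and lower half-planes. This gives $|P|\le C\kappa_*^me^{CD|\zeta-\zeta_*|}$.

We have $t-t_*=|I|\sin(\zeta-\zeta_*)\sin(\zeta+\zeta_*)$. Replacing $\zeta$ by $\pm\zeta+k\pi$, we may assume that the first sine has the smaller modulus and that $|\operatorname{Re}(\zeta-\zeta_*)|\le\pi/2$. Then $|\zeta-\zeta_*|\le\frac\pi2|\sin(\zeta-\zeta_*)|\le C\sqrt{|t-t_*|}$. This proves (13).

Let $t_0$ be either root of $\bar r$. It is within $3\delta$ of an endpoint of $I$, where $\kappa=2$. Expand
$$P(\omega,t)=\sum_jF_j(\omega)(t-t_0)^j.$$
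Since $\bar r(t_0)=0$, the polynomial $F_j$ has degree at most $j$. Estimate (13), Cauchy's inequality at a radius $R>0$, and Lemma 3.2(b) give
$$|F_j(\omega)|\le Ce^{CD\sqrt R}\big(C_1(1+|\omega|)/R\big)^j\qquad(\omega\in\mathbb C^n).$$
Take $R=2C_1(1+|\omega|)|t-t_0|$ and sum. We obtain
$$|P(\omega,t)|\le C\exp\big(CD\sqrt{(1+|\omega|)|t-t_0|}\big).$$
The root nearer to $t$ satisfies $|t-t_0|\le2|\bar r(t)|$. Setting $\omega=z/\bar r(t)$ and using $D\sqrt\delta=1$ proves (11) off the roots. It holds at the roots by continuity.

Now fix $|t-t_*|\le2\delta$. By (13), $|P(\cdot,t)|\le C\kappa_*^m$ on $\Sigma$. By (11), $|P(\omega,t)|\le e^{C\sqrt{\kappa_*}}$ for $|\omega|\le R_0$. Lemma 3.2(a) gives
$$|P(\omega,t)|\le C\kappa_*^m\exp\big(C\sqrt{\kappa_*}\,|\omega-\omega_*|^{1/\mu}\big)$$
for $|\omega-\omega_*|\le1$, which proves (12). □

Norms of linear functionals on $\mathcal P_D$ will be dual to $\|\cdot\|$.

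**Lemma 3.4.** *If $\rho\ge D^2$, then $\|\Phi_0\|\le C_0\rho^{-d}$.*

*Proof.* Put $L_j=\Pi_{j/J}-v_j$ for $1\le j<J$, and $L_J=\Omega$. Let $F$ be a homogeneous polynomial of degree $k$ in $z$. The map
$$a\longmapsto\int_{\sum a_jL_j}F(z)\,dz,\qquad a\in[0,\infty)^J,$$
is a homogeneous polynomial of degree $n+k$. For smooth positively curved summands, this follows from the divergence formula
$$\int_LF=\frac1{n+k}\int_{\mathbb S^{n-1}}F(\nabla h_L)\,h_L\det\big(\nabla^2h_L|_{\theta^\perp}\big)\,d\theta.$$
The general case follows by approximation.

On $[0,1]^J$ this polynomial is bounded by $C^{k+1}\max_{|z|\le1}|F|$. Chebyshev's growth inequality in each variable, followed by homogeneity, bounds it for all complex $a$ by $C^{k+1}|a|^{n+k}\max_{|z|\le1}|F|$. Expand $p(\cdot,t)$ into homogeneous parts and use Cauchy's inequality at a sufficiently large multiple of $|a|$. The polynomial continuation of $\int_{\sum a_jL_j}p(z,t)\,dz$ is then bounded by
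$$C|a|^n\max\{|p(z,t)|:z\in\mathbb C^n,\ |z|\le C|a|\}.$$

By (5), $\Phi_0(p)=\int_0^1V(t)e^{-i\rho t}dt$, where $V(t)$ is this continuation at $a=(a_1(t),\dots,a_{J-1}(t),r(t))$. On the rectangle $[0,1]+i[-1,0]$ we have $\operatorname{Re}w\ge0$, so $|\kappa|\ge1$. Thus $V$ is holomorphic there. Also $|1-\kappa^{-\mu}|\le\mu|w|/\delta$, so $|a|\le C|w|$. By (11),
$$|V(t)|\le C|w(t)|^n\exp\big(CD\sqrt{|w(t)|}\big)\|p\|.$$
Move the integral to the other three sides of the rectangle. Since $D\le\sqrt\rho$,
$$\|\Phi_0\|\le C\int_0^1x^ne^{C\sqrt{\rho x}-\rho x}\,dx+Ce^{C\sqrt\rho-\rho}\le C_0\rho^{-d}.\qquad\square$$

### 3.6 The response of oscillating bumps

By compactness, choose finitely many nodes $(\vartheta_\nu,t_\nu)\in\Theta\times I$ such that
$$\|p\|\le2\max_\nu\kappa_\nu^{-m}|P(\omega_\nu,t_\nu)|\qquad(p\in\mathcal P_D),$$
where $\omega_\nu=X[g](\vartheta_\nu)$ and $\kappa_\nu=\kappa(t_\nu)$. Let $\mathcal A$ be the set of complex vectors $\alpha$ with $\sum_\nu|\alpha_\nu|\le1$, and put
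$$S_\alpha(p)=\sum_\nu\alpha_\nu\kappa_\nu^{-m}P(\omega_\nu,t_\nu).$$
By Hahn–Banach,
$$\text{every functional of norm at most }1/2\text{ equals }S_\alpha\text{ for some }\alpha\in\mathcal A.\tag{14}$$

Fix an even smooth probability density $\chi$ supported in $[-1,1]$ with $|\widehat\chi(\tau)|\le Ce^{-2\sqrt{|\tau|}}$. A Gevrey bump of order $3/2$ will do. For small $\ell>0$, let $\chi_\nu$ be any smooth probability density supported in $|\vartheta-\vartheta_\nu|\le\ell\kappa_\nu^{-\mu}$. With $\gamma=8C_0\rho^{-d}$, define
$$\psi_\alpha(t,\vartheta)=2\gamma\sum_\nu\frac{\operatorname{Re}(\alpha_\nu e^{i\rho t})}{\kappa_\nu^m\,r(t_\nu)^{n-1}}\;\chi_\nu(\vartheta)\,\frac1{\ell\delta}\,\chi\Big(\frac{t-t_\nu}{\ell\delta}\Big).\tag{15}$$
On the support of the $\nu$th term we have $w\ge\delta/2$, and both $\kappa/\kappa_\nu$ and $r/r(t_\nu)$ equal $1+O(\ell)$.

**Lemma 3.5.** *There is a fixed $\ell\in(0,1/(4\mu))$ with the following property. Suppose $\beta\le\ell$, $\rho\delta\ge\ell^{-2}$, $\alpha\in\mathcal A$, and*
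$$|\nabla_\vartheta^k\psi_\alpha|\le\ell\,r\kappa^{-\mu}\qquad(k=0,1,2).\tag{16}$$
*Then $\|\gamma^{-1}\Delta_{\psi_\alpha}-S_\alpha\|\le1/8$.*

*Proof.* Work on the support of the $\nu$th term. There $|1-r/\bar r|\le2\ell\kappa^{-\mu}$. The map $X[g]$ is Lipschitz on $O$, so (16) and (6) give
$$X[g_{t,\lambda}]/\bar r(t)=\omega_\nu+O(\ell\kappa_\nu^{-\mu}),\qquad\nabla^2g_{t,\lambda}=r(t_\nu)(\mathrm{Id}+O(\ell)).$$
By (12) and Cauchy's derivative estimates,
$$r(t_\nu)^{1-n}\,p(X[g_{t,\lambda}],t)\det\nabla^2g_{t,\lambda}=P(\omega_\nu,t_\nu)+O(\ell\kappa_\nu^m\|p\|).$$
Expand the explicit factor $\psi$ in (10) using (15), and write
$$2e^{-i\rho t}\operatorname{Re}(\alpha_\nu e^{i\rho t})=\alpha_\nu+\bar\alpha_\nu e^{-2i\rho t}.$$
The first term produces $\gamma S_\alpha(p)$. The second carries a factor of modulus $|\widehat\chi(2\rho\ell\delta)|=O(\ell)$. Since $\sum|\alpha_\nu|\le1$, the total error is at most $C\ell\gamma\|p\|$. Fix $\ell$ with $C\ell\le1/8$, small enough also that the bumps lie in $O$. □

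### 3.7 Exact cancellation at one frequency

*Proof of Theorem 3.1(a).* Take $\beta=\ell$. Let $\chi_\nu$ be a rescaled copy of one fixed bump, with center $\vartheta_\nu$ and radius $\ell\kappa_\nu^{-\mu}$. Put $\Lambda=\rho\delta$ and suppose $\Lambda\ge\ell^{-2}$.

Derivatives of $\chi_\nu$ through order two are at most $C_\ell\kappa_\nu^{(n+1)\mu}$. Also $r(t_\nu)\ge\delta$ and $m-(n+1)\mu=\mu+2$. Each $t$ derivative in (15) costs at most $C\rho$. Uniformly for $\alpha\in\mathcal A$, we obtain
$$|\nabla_\vartheta^k\psi_\alpha|\le C_\ell\Lambda^{-d}\,\delta\kappa^{-\mu-2}\quad(k\le2),\qquad|\partial_t^2\psi_\alpha|\le C_\ell\Lambda^{2-d}\,\delta^{-1}\kappa^{-\mu-2}.$$
Because $d\ge3$, both powers of $\Lambda$ tend to zero as $\Lambda\to\infty$. By (8), there is a fixed $\Lambda_0\geq\ell^{-2}$ such that every $\psi_\alpha$ is admissible and satisfies (16) when $\Lambda\ge\Lambda_0$. For large $\rho$, take $D=\lfloor\sqrt{\rho/\Lambda_0}\rfloor$.

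Lemmas 3.4 and 3.5 give $\|S_\alpha-\gamma^{-1}\Phi_{\psi_\alpha}\|\le1/4$. By (14), the correspondence
$$\alpha\longmapsto\{\alpha'\in\mathcal A:\ S_{\alpha'}=S_\alpha-\gamma^{-1}\Phi_{\psi_\alpha}\}\tag{17}$$
has nonempty convex values. Its graph is closed, since (10) is continuous in $\alpha$. Kakutani's theorem gives a fixed point in the compact convex set $\mathcal A$. At that point $\Phi_{\psi_\alpha}=0$, and (9) completes the proof. □

### 3.8 Simultaneous cancellation across resolutions

*Proof of Theorem 3.1(b).* Take $\beta=0$, so that $r=\bar r=w$ for every degree. Put
$$M=2n+(n+1)(2\mu+1)+1,\qquad q=M+m+8,$$
$$D_j=8^{2^j},\qquad\rho_j=D_j^q,\qquad\sigma_j=D_j^{-2\mu-1}.$$
We use levels $j_0\le j\le j_1$, with $j_0$ fixed and large. An index $j$ marks the objects of Sections 3.4–3.6 at degree $D_j$ and frequency $\rho_j$. No estimate below depends on $j_1$.

The set $E$ lies in the union of the intervals $[2k\sigma_j,(2k+1)\sigma_j]$, $k\in\mathbb Z$. For a node at level $j$, find the interval containing $\vartheta_{\nu,1}/\eta$, and move the first coordinate to $\eta(2k+\frac32)\sigma_j$. Center $\chi_\nu$ at the moved point, with radius $\eta\sigma_j/4$. Its support is within $2\eta\sigma_j$ of the node. This is permitted because $\kappa_\nu\le D_j^2$. On that support,
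$$\eta\sigma_j/4\le\operatorname{dist}(\vartheta_1,\eta E)\le2\eta\sigma_j.$$
Different levels therefore have disjoint supports in $\vartheta$.

Choose $\alpha^{(j)}\in\mathcal A_j$ and let $\psi_j$ be the function (15). For $k\le2$ and large $j_0$,
$$|\nabla_\vartheta^k\psi_j|\le C_\ell\rho_j^{-d}\delta_j^{-n}\sigma_j^{-n-1}\le\rho_j^{-d}D_j^M\le\sigma_j\delta_j/2,\qquad|\partial_t^2\psi_j|\le\rho_j^{2-d}D_j^M\le1.$$
Thus $\psi=\sum_j\psi_j$ is admissible, and Lemma 3.5 applies at each level. By disjointness, (10) gives
$$\Phi_\psi^{(j)}=\Phi_0^{(j)}+\sum_h\Delta^{(j)}_{\psi_h}.$$
It remains to bound the terms with $h\ne j$. Let $p\in\mathcal P_{D_j}$ with $\|p\|_j\le1$.

*Finer levels.* Suppose $h>j$. On the support of $\psi_h$, the point $X[g_{t,\lambda}]/w(t)$ is within $C\sigma_h\le D_j^{-2\mu}$ of $\Sigma$. Also $t$ is within $2\delta_j$ of $I_j$. By (12), the polynomial factor in (10) is at most $CD_j^{2m}$. Since $D_h\ge D_j^2$,
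$$|\Delta_{\psi_h}^{(j)}(p)|\le C\rho_h^{-d}D_h^{M+m}\le\rho_j^{-d}D_h^{-1}.$$
The sum over $h>j$ is $o(\gamma_j)$ as $j\to\infty$.

*Coarser levels.* Suppose $h<j$. On $2\pi$-periodic functions of $t$ with Fourier coefficients $F_k$, use the norm
$$\|F\|_*=\sum_{k\in\mathbb Z}|F_k|\exp\sqrt{|k|/\rho_h}.$$
It is submultiplicative, because the square root is subadditive.

Fix $\vartheta$ and $\lambda$ in (10), and periodize $\psi_h$. Since $\ell\delta_h\rho_h\ge1$, the decay of $\widehat\chi$ shows that each modulated $t$ bump in (15) has norm at most $C/(\ell\delta_h)$. Thus $\psi_h$ and its first two $\vartheta$ derivatives have norm at most one. In the other factors, replace $t$ by a fixed periodic function that equals $t$ on $[0,1]$ and has bounded norm. To obtain one, convolve $\chi$ with a bounded periodic function equal to $t$ on $[-1,2]$. The product is unchanged, because $\psi_h$ vanishes off $(0,1)$ within a period.

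By (11) and Cauchy's inequality, the absolute values of the coefficients of $p$ sum to at most $e^{CD_j}$. Its arguments now have bounded norm. Therefore
$$\big\|\psi_h\;p(X[g_{t,\lambda}],t)\det\nabla^2g_{t,\lambda}\big\|_*\le e^{CD_j}.$$
The $t$ integral in (10) extracts the coefficient at the integer frequency $\rho_j$. Hence
$$|\Delta_{\psi_h}^{(j)}(p)|\le\exp\big(CD_j-\sqrt{\rho_j/\rho_h}\big)\le\exp(CD_j-D_j^2).$$
The sum over $h<j$ is also $o(\gamma_j)$.

For large $j_0$ we conclude that $\|S_{\alpha^{(j)}}-\gamma_j^{-1}\Phi^{(j)}_\psi\|_j\le1/2$ at every level, for all choices of the vectors $\alpha^{(h)}$. Apply Kakutani's theorem on $\prod_j\mathcal A_j$, using (17) in each factor with the full perturbation $\psi$. We obtain a body with a zero of order at least $D_j/J$ at $\rho_je_d$ for every $j_0\le j\le j_1$.

These bodies lie in a compact subset of $\mathcal U$. Let $j_1\to\infty$ along a convergent subsequence. Each derivative of $\widehat{\mathbf 1}_K$ at a fixed point is continuous in $K$, so the limit has all the required zeros. □

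## 4 Why the plane is different

In the plane, section functions are concave. This gives a positivity that rules out the cancellation of Section 3.

### 4.1 Results

**Proposition 4.1.** *Let $K\in\mathcal K^2$. Every real zero of $\widehat{\mathbf 1}_K$ has order at most two, and $\mathbf 1_K$ is invertible. If $8b$ is at most the minimal width of $K$, then*
$$\|u\|_{H^{-2}(\mathbb R^2)}\le C(\operatorname{diam}K)^2\,b^{-1}\|T_bu\|_2\qquad(u\in L^2(B)),\tag{18}$$
*with an absolute constant, and $\mathcal R_N(K)\le C_K(Nb^2)^{-(s+1)/(2s+6)}$.*

For polygons this is the rate of [1, Theorem 4.1]. Concavity of the section function is also the basis of the planar Fourier estimates in [14, 15].

### 4.2 Order of the zeros

Let $A$ be a section function, supported on $[0,h]$. By concavity it is a mixture, under a nonzero finite positive measure $\nu$, of tent functions $\Lambda_x$ with peak value one at $x\in[0,h]$. For smooth $F$,
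$$\int_0^h\Lambda_xF''=\frac{F(0)-F(x)}x+\frac{F(h)-F(x)}{h-x},$$
with limits taken at the endpoints.

Suppose $\widehat A$ vanishes to order three at a real $\rho$. Then $\int AF''=0$ whenever $F$ is $e^{-i\rho t}$ times a quadratic polynomial. For $F=(h-t)e^{-i\rho t}$, the displayed expression is $h(1-e^{-i\rho x})/x$. Taking real parts shows that $e^{-i\rho x}=1$ for $\nu$-almost every $x$. For $F=t(h-t)e^{-i\rho t}$, the expression is $-he^{-i\rho x}$. This forces $\nu=0$, a contradiction.

### 4.3 The inverse bound

By density, take $u$ smooth. Put $H=\mathbf 1_{K/b}*u$, so that $\|H\|_2=|K|b^{-1}\|T_bu\|_2$. Let $u_\theta$ and $H_\theta$ be the projections of $u$ and $H$ onto a direction $\theta$. After a translation, $H_\theta=A*u_\theta$, where $A$ is the section function of $K/b$, supported on $[0,h]$ with $h\ge8$. Reversing $\theta$ if necessary, we may assume that $A$ is nondecreasing on $[0,4]$.

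For $t\ge0$, concavity gives
$$\widetilde A(t):=A(\min\{t,4\})=A(0)+\int\min\{t,x\}\,d\nu(x)$$
with another positive measure $\nu$. For $\operatorname{Re}\zeta\ge1$, the Laplace transform $\mathcal L$ of $\widetilde A$ satisfies
$$\operatorname{Re}\big(\zeta^2\mathcal L(\zeta)\big)=A(0)\operatorname{Re}\zeta+\int\operatorname{Re}(1-e^{-\zeta x})\,d\nu\ge\mathcal L(1)\ge\frac{A(1)}e\ge\frac{|K|}{e(\operatorname{diam}K)^2}.$$
The last step uses $A(1)\ge(\max A)/h$. Thus $1/\mathcal L$ is the Laplace transform of a distribution $S$ supported on $[0,\infty)$.

Take a smooth cutoff $\chi_0$ supported in $(-2,3)$ and equal to one on $[-1,2]$. On $(-\infty,2)$ we have $\chi_0H_\theta=\widetilde A*u_\theta$, and hence $u_\theta=S*(\chi_0H_\theta)$. Plancherel on $\operatorname{Re}\zeta=1$ gives
$$\|u_\theta\|_{H^{-3/2}}\le C\frac{(\operatorname{diam}K)^2}{|K|}\|\chi_0H_\theta\|_{H^{1/2}}\le C\frac{(\operatorname{diam}K)^2}{|K|}\|H_\theta\|_{\dot H^{1/2}}.$$
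The second inequality follows from the double-integral formula for the $\dot H^{1/2}$ norm, since $H_\theta=0$ on $(-\infty,-1)$. Square and integrate over $\theta$. The Fourier slice identity and polar coordinates give (18).

By Riesz representation, (18) gives unbiased probes of $\widehat f(\xi)$ with variance at most $C_Kb^{-2}(1+|\xi|)^4$. The estimator of Section 2.2 then has squared error at most $C\{M^{-2(s+1)}+(Nb^2)^{-1}M^4\}$. Optimizing $M$ proves the rate.

Finally, suppose (1) fails at $\xi$ for a large $A$. Fix a small $b$, and use the cutoff of Lemma 2.4 with $R=A\log(2+|\xi|)$. The function $u(z)=\varphi(z)e^{ib\xi\cdot z}$ satisfies $\|T_bu\|_2\le C(2+|\xi|)^{-cA}$. Pairing it with a modulated fixed bump in $B'/4$ gives $\|u\|_{H^{-2}}\ge c(2+|\xi|)^{-2}$. For large $A$ this contradicts (18), so $\mathbf 1_K$ is invertible. □
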